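# Nesterov's Accelerated Dynamics on Separate Clocks: Convergence to Nash Equilibrium Without a Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

When all players of a quadratic game follow the Su–Boyd–Candès equation on a common clock, one non-real eigenvalue of the pseudo-gradient causes exponential divergence. We show that this instability can be removed without changing the equation, by running it on a separate clock $\tau_i(t)$ for each player's scalar action. One fixed family of widely separated clocks gives convergence from every initial state in every strongly monotone game with a $C^1$ Lipschitz pseudo-gradient. If the pseudo-gradient is also tame (for example, semialgebraic), power clocks $\tau_i=t^{p_i}$ with $p_i\ge24p_{i+1}$ suffice. In both cases, if it is $C^3$, each player's optimality gap is $O(\tau_i^{-3})$, the rate of a player optimizing alone. Near the equilibrium of a $C^\infty$ strongly monotone game, any distinct exponents suffice, however close they are. For quadratic games this holds globally, and when the leading principal minors are nonzero, convergence is equivalent to their positivity.

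## 1 Introduction

Nesterov's accelerated gradient descent (NAGD) [11] has the continuous-time limit $\ddot x+(3/t)\dot x+\nabla f(x)=0$ [16]. In a game, $\nabla f$ is replaced by the pseudo-gradient $F$, which need not have a potential. Paek [14] showed that for $F(x)=\mathcal Gx$, any eigenvalue outside $[0,\infty)$ makes the dynamics exponentially unstable. This happens even in strongly monotone games arbitrarily close to potential games. That work asks what happens in non-quadratic games, and whether stability can be restored for a broad class of games.

Known remedies change the algorithm. They reset the momentum [12, 13], regularize the operator [2], add its time derivative [4], or use a decomposition of it [8]. Here every player follows the original equation, with its vanishing damping, and only the clocks differ. The clocks do not depend on the game or on its constants. We prove three results.

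1. **Global convergence** (Theorem 1). With logarithmically separated clocks, every trajectory converges in every strongly monotone game with $C^1$ Lipschitz $F$. Widely separated power clocks suffice if $F$ is also tame. If $F$ is $C^3$, every player attains the single-agent rate on its own clock.
2. **Any distinct exponents suffice locally** (Theorem 2). For $C^\infty$ strongly monotone games, clocks $t^{p_i}$ with distinct exponents make the equilibrium asymptotically stable. Measured on the fastest clock, the rate exponent can be arbitrarily close to the value $3/2$ of quadratic potential games.
3. **A criterion for quadratic games** (Theorem 3). With distinct exponents, the requirement of a real spectrum disappears. If the leading principal minors are nonzero, all trajectories converge exactly when these minors are positive.

Time dilation of Nesterov's equation for a single agent is due to Wibisono, Wilson and Jordan [18]. Stabilization by separated speeds is classical for first-order dynamics: see Fisher and Fuller [6], McFadden [10], Borkar [3], and Leslie and Collins [9]. The condition on leading minors and the use of nested best responses come from that literature. Its arguments rely on fast players settling before slow players move, which fails for NAGD on power clocks (Section 4.1).

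We instead use the action of an oscillator and its adiabatic invariance [1, 7], together with the classical principle that reversibility removes secular terms [15]. The game dynamics are not Hamiltonian, so two further ingredients are needed. One is an adiabatic estimate valid at all amplitudes. The other is an elimination, to all orders, that uses a different partial time reversal for each player.

Section 2 sets up the dynamics, and Section 3 develops these two tools. Section 4 proves the main results. Section 5 gives examples, and Section 6 discusses limitations.

## 2 Preliminaries

### 2.1 Notation

We write $x_{>k}=(x_{k+1},\dots,x_N)$. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. If a matrix has nonzero leading principal minors $\Delta_k$, its *pivots* are $\pi_k=\Delta_k/\Delta_{k-1}$, with $\Delta_0=1$.

A map is *tame* if it is definable in an o-minimal structure on the real field. Examples are semialgebraic maps and maps built from polynomials, roots, $\exp$ and $\log$. We use two standard facts [5]. Definability is preserved by composition, differentiation, and passing to a uniquely defined implicit function. In a definable family of continuous functions $\mathbb R\to\mathbb R$, the number of intervals of monotonicity is uniformly bounded.

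### 2.2 Games and the Pseudo-Gradient

Player $i$ chooses $x_i\in\mathbb R$ and has cost $J_i(x)$. The pseudo-gradient has components $F_i=\partial_iJ_i$. If each cost is convex in its player's action, the zeros of $F$ are the Nash equilibria.

**Assumption 1.** *$F:\mathbb R^N\to\mathbb R^N$ is $C^1$ and globally Lipschitz, and all pivots of $DF(x)$ are at least $\mu>0$ for every $x$.*

The pivot condition holds for every ordering of the players if $F$ is $\mu$-strongly monotone. Indeed, the leading blocks of $DF$ are then invertible, so we can choose $\xi$ with $\xi_k=1$, $\xi_{>k}=0$ and $(DF\,\xi)_j=0$ for $j<k$. This gives $\pi_k=\xi^\top DF\,\xi\ge\mu$.

We eliminate the players in order. Put $F^{(0)}=F$ and $\Phi_k=F_k^{(k-1)}$. Let $b_k(x_{>k})$ be the zero of $\Phi_k(\cdot,x_{>k})$, and set

$$F_l^{(k)}(x_{>k})=F_l^{(k-1)}\big(b_k(x_{>k}),x_{>k}\big)\quad(l>k),\qquad u_k=x_k-b_k(x_{>k}).$$

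**Lemma 1 (Nested best responses).** *Under Assumption 1, these maps are well defined, Lipschitz and as smooth as $F$, and $\partial_k\Phi_k\ge\mu$. The change of variables $x\mapsto u$ is bi-Lipschitz, and $F$ has a unique zero $x^\star$, at $u=0$. Moreover,*

$$|F_k(x)|\le C\sum_{j\le k}|u_j|,\qquad |F_l(x)-F_l^{(k)}(x_{>k})|\le C\sum_{j\le k}|u_j|\quad(l>k).\tag{1}$$

*Proof.* By the implicit function theorem, each elimination performs one step of Gaussian elimination on the Jacobian. Inductively, $\partial_k\Phi_k$ is the $k$th pivot of $DF$ at some point, and the reduced Jacobians are bounded. The map $x\mapsto u$ is triangular with unit diagonal, so it is bi-Lipschitz. Telescoping gives (1). If $u_1=\dots=u_{k-1}=0$, then $F_k=\Phi_k$, which vanishes exactly when $u_k=0$. □

From now on we translate so that $x^\star=0$.

### 2.3 The NAGD Game Dynamics on Separate Clocks

Player $i$ follows

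$$\frac{d^2x_i}{d\tau_i^2}+\frac3{\tau_i}\frac{dx_i}{d\tau_i}+F_i(x)=0.$$

With $\omega_i=\dot\tau_i$, $v_i=dx_i/d\tau_i$ and $z=(x,v)$, this reads

$$\dot x_i=\omega_iv_i,\qquad \dot v_i=-\omega_i\Big(F_i(x)+\frac{3v_i}{\tau_i}\Big),\qquad t\ge1.\tag{2}$$

For Lipschitz $F$, solutions exist for all $t\ge1$. We use two families of clocks.

- *Power clocks:* $\tau_i=t^{p_i}$ with $p_1>\dots>p_N>0$. They are *lacunary* if $p_i\ge24p_{i+1}$.
- *Logarithmic clocks:* $\tau_1=t$ and $\tau_{i+1}=(1+\log\tau_i)^{1/8}$.

Fix a player $k$. Put $s=\tau_k$, $y=x_{>k}$ and $\gamma=1/24$, and let primes denote $d/ds$. Lacunary and logarithmic clocks both satisfy

$$|d^m\tau_l/ds^m|\le Cs^{\gamma-m}\qquad(l>k,\ 0\le m\le3).\tag{3}$$

Define the amplitudes $a_j=|u_j|+|v_j|$. Under Assumption 1 we have $\sum_ja_j\asymp\|z\|$, and (1) gives

$$x_k''+\frac3sx_k'+\Phi_k(x_k,y)=f_k,\qquad |f_k|\le C\sum_{j<k}a_j.\tag{4}$$

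The slower players satisfy

$$x_l'=\tau_l'v_l,\qquad x_l''=\tau_l''v_l-(\tau_l')^2\Big(F_l(x)+\frac{3v_l}{\tau_l}\Big).\tag{5}$$

Hence (3) implies $\|y'\|\le C\|z\|s^{\gamma-1}$ and $\|y''\|\le C\|z\|s^{2\gamma-2}$.

## 3 Action-Based Stability Analysis

### 3.1 The Action of One Player

Let $\Phi(q,y)$ be $C^1$ and Lipschitz, with $q\in\mathbb R$, $\partial_q\Phi\ge\mu$ and $\Phi(0,0)=0$. Let $b(y)$ be its zero in $q$, and put

$$U(q,y)=\int_{b(y)}^q\Phi(\xi,y)\,d\xi,\qquad H=\tfrac12v^2+U,\qquad a=|q-b(y)|+|v|.$$

For fixed $y$, the *frozen system* $q'=v$, $v'=-\Phi(q,y)$ conserves $H$ and has closed orbits. For $w=(q,v,y)$, let $T(w)$ be the period of the orbit through $w$, and let the *action* $I(w)$ be the area it encloses. At the rest point, put $I=0$ and $T=2\pi(\partial_q\Phi)^{-1/2}$.

Brackets $\langle\cdot\rangle$ denote time averages over a frozen orbit, and $\partial_e$ is the derivative along a unit vector $e$ in $y$-space. Constants in Sections 3.1 and 3.2 depend on $\Phi$ only through $\mu$ and its Lipschitz constant.

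**Lemma 2 (Properties of the action).**

*(i) $I\asymp a^2$, $T\asymp1$, and $a(w)|T(w)-T(\tilde w)|\le C\|w-\tilde w\|$.*

*(ii) $I$ is $C^1$, with $\partial_qI=T\Phi$, $\partial_vI=Tv$ and $|\partial_eI|\le Ca$. Moreover,*

$$\langle\partial_eI\rangle=0,\qquad\langle v\,\partial_vI\rangle=I.\tag{6}$$

*(iii) On any fixed bounded set, $I-Tv^2$ is Lipschitz, and*

$$|\partial_eI(w)-\partial_eI(\tilde w)|\le C\|w-\tilde w\|+C\int_{-C}^{C}|\partial_e\Phi(\xi,y)-\partial_e\Phi(\xi,\tilde y)|\,d\xi.$$

*Proof.* (i) Since $\Phi/(q-b)\asymp1$, we have $H\asymp a^2$ and hence $I\asymp a^2$. The polar angle of $(q-b,v)$ turns at speed $\asymp1$, so $T\asymp1$.

Put $d=\|w-\tilde w\|$. By Grönwall's inequality, the two frozen trajectories stay within $Cd$ for bounded times. If $d\le ca$, their polar angles differ by $O(d/a)$, and therefore so do their periods. If $d>ca$, the claim follows from $T\asymp1$.

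(ii) Let $A(E,y)$ be the area of $\{H\le E\}$. For $E>0$, the coarea formula gives $\partial_EA=T$ and $\partial_eA=-T\langle\partial_eU\rangle$. Since $I=A(H,y)$, we obtain the stated derivatives in $q$ and $v$, and

$$\partial_eI=T\big(\partial_eU-\langle\partial_eU\rangle\big)=\int_0^T\!\!\int_{q(\sigma)}^{q}\partial_e\Phi(\xi,y)\,d\xi\,d\sigma,\tag{7}$$

where $q(\sigma)$ is the frozen trajectory. These derivatives are $O(a)$ and $I=O(a^2)$, so $I$ is also $C^1$ at the rest points. Equation (6) follows from (7) and from $I=\oint v\,dq=T\langle v^2\rangle$.

(iii) The first claim follows from (i) and (ii). The inner integral in (7) is $O(a)$, so changing the period costs $O(d)$ by (i). Changing the inner limits also costs $O(d)$. Changing the integrand gives the last term. □

### 3.2 Drift of the Action at Arbitrary Amplitude

**Lemma 3 (Adiabatic estimate).** *Let $1\le S\le S'\le2S$ and $\eta=S^{-23/24}$. Suppose that on $[S,S']$,*

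$$q''+\frac3sq'+\Phi(q,y)=f,$$

$$|q|,\ |q'|,\ \|y\|\le M,\qquad\|y'\|\le M\eta,\qquad\|y''\|\le M\eta^2,\qquad|f|\le MS^{-3}.$$

*Let $\mathcal D$ be the absolute change of $s^3I(q,q',y)$ between $S$ and $S'$.*

*(i) We have $\mathcal D\le CS^3\big(M^2S^{-5/18}+M\int_S^{S'}\|y'\|\,ds\big)$.*

*(ii) Suppose that the derivative of $\Phi$ along every unit-speed line has total variation at most $V$. Then $\mathcal D\le C(1+V)M^2S^{3-5/18}$.*

*Proof.* Replacing $\Phi$ by $M^{-1}\Phi(M\,\cdot)$ preserves $\mu$, the Lipschitz constant and $V$. We may therefore take $M=1$.

Divide $[S,S']$ into at most $2S\eta^{1/3}$ windows of length at most $\eta^{-1/3}$. On each window, replace $y$ by its chord $\bar y$, and write $\bar y'=\theta e$ with $0\le\theta\le\eta$. Since $\|y-\bar y\|\le\eta^{4/3}$, the equation holds with $\bar y$ and a forcing $\bar f=O(\eta^{4/3})$. The values of $I$ at the ends of the window are unchanged. Along $w(s)=(q,q',\bar y)$, Lemma 2(ii) gives

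$$(s^3I)'=3s^2(I-Tv^2)+s^3Tv\bar f+s^3\theta\,\partial_eI.\tag{8}$$

Cut the window into consecutive steps, each lasting one frozen period of its initial state, and a remainder of bounded length. There are $O(\eta^{-1/3})$ steps. Since $1/S\le\eta$, the remainder contributes $O(S^3\eta)$.

During a step, $w(s)$ stays within $C\eta$ of the frozen trajectory with the same initial state. The weights $s^2$ and $s^3$ change by a relative amount $O(1/S)$. By (6), both $I-Tv^2$ and $\partial_eI$ integrate to zero along the frozen trajectory.

By Lemma 2(iii), the first two terms of (8) therefore contribute $O(S^3\eta^{4/3})$ per step. This is $O(S^3\eta)$ per window, and in total

$$O(S^4\eta^{4/3})=O(S^{3-5/18}).$$

The third term is $O(S^3\theta)$, and a chord is no longer than its arc. This proves (i).

For (ii), let $V_n(\xi)$ be the variation of $s\mapsto\partial_e\Phi(\xi,\bar y(s))$ during step $n$. By Lemma 2(iii), the third term contributes at most

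$$CS^3\eta\Big(\eta+\int_{-C}^CV_n(\xi)\,d\xi\Big)$$

on that step. Within a window, $\bar y$ moves along a line in direction $e$, so $\sum_nV_n(\xi)\le V$. Each window thus contributes $O((1+V)S^3\eta)$, which proves (ii). □

### 3.3 Nearly Equal Clocks: Invariants to All Orders

When the exponents are close, the errors of first-order averaging can be much larger than the damping, so we need an expansion to all orders. For power clocks, define

$$X_i=v_i\partial_{x_i}-F_i\partial_{v_i}\quad(i\le N),\qquad X_{N+1}=-3\sum_ip_iv_i\partial_{v_i}.$$

Put $\varepsilon_i=\omega_{i+1}/\omega_i$ for $i<N$, and $\varepsilon_N=1/(t\omega_N)$. The vector field of (2) is $\omega_1\mathcal L$, where

$$\mathcal L=X_1+\varepsilon_1X_2+\varepsilon_1\varepsilon_2X_3+\dots+\varepsilon_1\cdots\varepsilon_NX_{N+1}.$$

In the next statement, the $\varepsilon_i$ are independent formal variables.

**Proposition 1 (Formal Lyapunov function).** *Let $F$ be $C^\infty$ near $0$, with $F(0)=0$ and all pivots of $DF(0)$ positive. There are a neighborhood $\mathcal U$ of $z=0$ and smooth functions $I_1,\dots,I_N\ge0$ on it, depending only on $F$, with $\sum_kI_k\asymp\|z\|^2$ and the following property. For any exponents, there are formal power series $W,\Lambda$ in $\varepsilon$ such that*

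$$\mathcal LW=\varepsilon_1\cdots\varepsilon_N\Lambda,\qquad W|_{\varepsilon=0}=\sum_kI_k,\qquad\Lambda|_{\varepsilon=0}=-3\sum_kp_kI_k.\tag{9}$$

*All their coefficients are smooth on $\mathcal U$ and are $O(\|z\|^2)$ at the origin.*

*Proof.* **Step 1: one smooth oscillator.** Consider $X=v\partial_q-\Phi\partial_v$ near a rest point, where $\Phi$ is smooth in $q$ and in some parameters, and $\partial_q\Phi>0$. Write $U=Q^2/2$ with $Q$ a smooth coordinate. Then

$$X=(\partial_qQ)(v\partial_Q-Q\partial_v).$$

The orbits are circles in $(Q,v)$, and $T$ is smooth.

By Whitney's theorem [17], a smooth even function is a smooth function of the square of its variable, also with parameters. Hence every smooth first integral of $X$ is a smooth function of $H$ and the parameters. Since $dI/dH=T>0$, we may use $I$ in place of $H$.

If $\phi_\sigma$ is the flow of $X$, put

$$\Pi g=\frac1T\int_0^Tg\circ\phi_\sigma\,d\sigma,\qquad Kg=\frac1T\int_0^T\Big(\sigma-\frac T2\Big)g\circ\phi_\sigma\,d\sigma.$$

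These operators preserve smoothness, and integration by parts gives $XK=1-\Pi$. The reflection $v\mapsto-v$ commutes with $\Pi$ and anticommutes with $X$ and $K$.

**Step 2: nested actions.** Let $\mathcal A_k$ denote the smooth functions of $(I_1,\dots,I_k,x_{>k},v_{>k})$, where $I_j\ge0$. Starting from $X_l^{(0)}=X_l$, we construct vector fields in these variables of the form

$$\begin{aligned}X_l^{(k)}&=v_l\partial_{x_l}-\bar F_l^{(k)}(I_1,\dots,I_k,x_{>k})\,\partial_{v_l}\qquad(k<l\le N),\\X_{N+1}^{(k)}&=-3\sum_{j\le k}p_jI_j\partial_{I_j}-3\sum_{j>k}p_jv_j\partial_{v_j}.\end{aligned}\tag{10}$$

When all the actions vanish, $\bar F_l^{(k)}$ equals the reduced force $F_l^{(k)}$ of Section 2.2, defined locally.

Suppose level $k-1$ has been constructed. At the origin, $\partial_k\bar F_k^{(k-1)}=\pi_k>0$. So Step 1 applies to $X_k^{(k-1)}$, with all variables other than $(x_k,v_k)$ as parameters. It supplies an action $I_k$, an inclusion $\mathcal A_k\subset\mathcal A_{k-1}$ by substitution, and operators $\Pi_k:\mathcal A_{k-1}\to\mathcal A_k$ and $K_k:\mathcal A_{k-1}\to\mathcal A_{k-1}$.

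Define $X_l^{(k)}=\Pi_kX_l^{(k-1)}$ on $\mathcal A_k$. By (6), every parameter derivative of $I_k$ averages to zero, and $v_k\partial_{v_k}I_k$ averages to $I_k$. The chain rule therefore gives (10), with $\bar F_l^{(k)}=\Pi_k\bar F_l^{(k-1)}$. At $I_k=0$, averaging is evaluation at the rest point, which gives the claim about $F_l^{(k)}$.

That rest point is $O(\sum_{j<k}I_j+\|x_{>k}\|)$. Lemma 2(i) and induction then give $\sum_kI_k\asymp\|z\|^2$.

Fix a small $\rho>0$ and work, at every level, on $\{\sum_jI_j<\rho\}$. At level $0$, this set is $\mathcal U$. The flow of $X_k^{(k-1)}$ preserves $I_1,\dots,I_k$ and the slower coordinates, and hence all the $I_j$. Thus all our operators act on these fixed domains.

**Step 3: elimination.** Let $\mathcal R_m$ reverse $v_1,\dots,v_m$. It fixes every $I_j$. Call an operator *$m$-odd* if it anticommutes with $\mathcal R_m$.

We construct formal series of operators $E_k:\mathcal A_k\to\mathcal A_0$ and $L_k:\mathcal A_k\to\mathcal A_k$ with three properties.

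- (a) $\mathcal LE_k=\varepsilon_1\cdots\varepsilon_kL_k$, and the constant term of $E_k$ is the inclusion.
- (b) At $\varepsilon_1=\dots=\varepsilon_k=0$, we have $L_k=X_{k+1}^{(k)}+\varepsilon_{k+1}X_{k+2}^{(k)}+\dots+\varepsilon_{k+1}\cdots\varepsilon_NX_{N+1}^{(k)}$.
- (c) For $k<m\le N$, the operator $L_k|_{\varepsilon_m=0}$ is $m$-odd.

Take $E_0=1$ and $L_0=\mathcal L$. Property (c) holds because setting $\varepsilon_m=0$ leaves only $X_1,\dots,X_m$.

Given level $k-1$, write $L_{k-1}=X+R$ with $X=X_k^{(k-1)}$. By (b), $R$ has no constant term. So $B=(1+K_kR)^{-1}$ exists as a formal series, and we restrict it to $\mathcal A_k$. For $g\in\mathcal A_k$, we have $Xg=0$ and $Bg=g-K_kRBg$. Consequently,

$$L_{k-1}Bg=-(1-\Pi_k)RBg+RBg=\Pi_kRBg.$$

Let $k\le m\le N$ and set $\varepsilon_m=0$. Then $R$ and $K_k$ are $m$-odd, while $\Pi_k$ commutes with $\mathcal R_m$. Hence $\Pi_kRB$ is $m$-odd.

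The reflection $\mathcal R_k$ is the identity on $\mathcal A_k$, so a $k$-odd operator from $\mathcal A_k$ to itself is zero. Therefore $\Pi_kRB$ is divisible by $\varepsilon_k$. Define

$$L_k=\varepsilon_k^{-1}\Pi_kRB,\qquad E_k=E_{k-1}B.$$

Properties (a) and (c) follow. At $\varepsilon_1=\dots=\varepsilon_{k-1}=0$, we have

$$R=\varepsilon_k\big(X_{k+1}^{(k-1)}+\varepsilon_{k+1}X_{k+2}^{(k-1)}+\cdots\big),\qquad B=1+O(\varepsilon_k),$$

which gives (b).

Finally, put $W=E_N\sum_kI_k$ and $\Lambda=L_N\sum_kI_k$. Properties (a) and (b), with (10), give (9).

Each coefficient of $W$ and $\Lambda$ is obtained from $\sum_kI_k$ by a finite linear combination of compositions of the $X_l$, $\Pi_k$ and $K_k$. The fields $X_l$ vanish at the origin, and the averaging flows preserve $\sum_kI_k$. So all these operators preserve vanishing to second order. □

## 4 Main Results

**Theorem 1 (Global convergence).** *Let $F$ satisfy Assumption 1, as every strongly monotone $C^1$ Lipschitz pseudo-gradient does. Suppose that either*

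*(a) the clocks are logarithmic, or*

*(b) the clocks are lacunary power clocks and $F$ is tame.*

*Then every solution of (2) satisfies $x(t)\to x^\star$ and $v(t)\to0$. If $F$ is $C^3$, then*

$$F_i(x(t))=O(\tau_i^{-3/2})\quad\text{for every }i,\qquad\|x(t)-x^\star\|=O(\tau_N^{-3/2}).$$

*If moreover $\partial_iF_i\ge\mu$, as in strongly monotone games, then*

$$J_i(x(t))-\min_\xi J_i(\xi,x_{-i}(t))=O(\tau_i^{-3}).$$

*Proof.* **Convergence.** Introduce an auxiliary clock $\tau_{N+1}$, equal to $(1+\log\tau_N)^{1/8}$ in case (a) and to $\tau_N^{1/24}$ in case (b). For $1\le t_*<t^*<\infty$, put

$$M=\max_k\ \sup_{t_*\le t\le t^*}\tau_{k+1}^3a_k.$$

Fix $k$, and use the time $s=\tau_k$. On this interval, $\|z\|\le CM$, and the forcing in (4) satisfies $|f_k|\le CMs^{-3}$. By (3) and (5), Lemma 3 applies to $\Phi_k$ with $CM$ in place of $M$. We claim that on each block $[S,S']$ with $S'\le2S$,

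$$\mathcal D\le CM^2S^3\,\tau_{k+1}(S)^{-20/3},\tag{11}$$

where $\tau_{k+1}$ is viewed as a function of $s$.

In both cases, $\tau_{k+1}(S)\le CS^{1/24}$, so $S^{-5/18}\le C\tau_{k+1}(S)^{-20/3}$. In case (a), $\tau_l'\le\tau_{k+1}'=\tau_{k+1}^{-7}/(8s)$ for $l>k$. Thus $\int_S^{S'}\|y'\|\,ds\le CM\tau_{k+1}(S)^{-7}$, and Lemma 3(i) gives (11).

In case (b), the derivatives of $\Phi_k$ along unit-speed lines form a bounded definable family. Their total variations are therefore uniformly bounded, and Lemma 3(ii) gives (11).

Sum (11) over dyadic blocks starting at $S_*=\tau_k(t_*)$. Since $s\tau_{k+1}^{-20/3}$ is increasing, the sum up to $s$ is at most $CM^2s^3\tau_{k+1}^{-20/3}$. Using $I\asymp a_k^2$, we get

$$a_k\le C(S_*/s)^{3/2}a_k(t_*)+CM\tau_{k+1}^{-10/3}.$$

Multiplying by $\tau_{k+1}^3$ and taking suprema yields

$$M\le C\tau_1(t_*)^{3/2}\|z(t_*)\|+C\tau_{N+1}(t_*)^{-1/3}M.$$

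The constants depend neither on the trajectory nor on $t_*,t^*$. Choose $t_*$ so that the coefficient of $M$ on the right is at most $1/2$. Then $M$ is bounded independently of $t^*$, and

$$a_k=O(\tau_{k+1}^{-3})\qquad\text{for every }k.\tag{12}$$

In particular, $z\to0$.

**Rates.** Let $F$ be $C^3$. We show by downward induction on $k$ that

$$|u_k|+|du_k/d\tau_k|=O(\tau_k^{-3/2}).\tag{13}$$

Write $u=u_k$, $b=b_k$, $s=\tau_k$ and $A=|u|+|u'|$. The vector $y$ is a Lipschitz function of $u_{>k}$, so the induction hypothesis gives $\int^\infty\|y'\|\,ds<\infty$. For $k=N$, there is no $y$.

Let $Y$ be the expression (5) for $y''$, with $F_l(x)$ replaced by $F_l^{(k)}(y)$. Put

$$r=-\nabla b\cdot(Y+3y'/s)-\nabla^2b[y',y'].$$

The trajectory is bounded, so $y'$ and $v_{>k}'$ are $O(s^{\gamma-1})$. With (3) and (5), this gives $r=O(s^{2\gamma-2})$ and $r'=O(s^{3\gamma-3})=O(s^{-23/8})$.

Write $\varphi(u,y)=\Phi_k(b(y)+u,y)$. By (1), (4) and (12),

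$$u''+\frac3su'+\varphi(u,y)=r+O\big(s^{2\gamma-2}|u|+s^{-3}\big).$$

Let $\hat U=\int_0^u\varphi(\xi,y)\,d\xi$. Since $\varphi(0,y)=0$, we have $\partial_y\hat U=O(u^2)$ and $\frac12u\varphi=\hat U+O(|u|^3)$. Consider the energy

$$E=\tfrac12(u')^2+\hat U-ru+\frac3{2s}uu'.$$

For large $s$, it satisfies $E\ge cA^2-Cr^2$. Differentiation gives

$$E'\le-\frac3sE+C\Big(\psi+\frac{|u|}s\Big)A^2+Cs^{-23/8}A,$$

where $\psi=\|y'\|+s^{2\gamma-2}$ is integrable.

For $m\in\{2,3\}$, put $Z_m=1+s^mE$. Since $s^3r^2\to0$, we have $Z_m\ge c(1+s^mA^2)$ for large $s$, and

$$Z_m'\le-(3-m)s^{m-1}E+Cs^{m-1}|u|A^2+C(\psi+s^{-11/8})Z_m.$$

For $m=2$, the first two terms sum to at most $Csr^2$, because $u\to0$. This is integrable. By Grönwall's inequality, $Z_2$ is bounded, so $u=O(1/s)$.

For $m=3$, the first term vanishes and the second is now at most $Cs^{-2}Z_3$. Hence $Z_3$ is bounded, which proves (13).

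Lemma 1 gives the bounds on $F_i$ and $x$. If $\partial_iF_i\ge\mu$, the gap of player $i$ is at most $F_i^2/(2\mu)$. □

These rates cannot be improved. For the uncoupled game $F_i=x_i$, the solutions are Bessel oscillations whose amplitude has exact order $\tau_i^{-3/2}$ [14, 16].

**Theorem 2 (Arbitrary distinct exponents).** *Let $F$ be $C^\infty$ near its zero $0$, and let all leading principal minors of $DF(0)$ be positive. There are $r_0,C_0>0$, depending only on $F$, with the following property. For any $p_1>\dots>p_N>0$, there is $t_*$ such that every solution of (2) with $t_1\ge t_*$ and $\|z(t_1)\|\le r_0$ satisfies*

$$\|z(t)\|\le C_0\Big(\frac{\tau_N(t_1)}{\tau_N(t)}\Big)^{3/2}\|z(t_1)\|\qquad(t\ge t_1).$$

*In particular, the origin is asymptotically stable from every initial time.*

*Proof.* Let $\delta$ be the minimum of $p_N$ and the differences $p_i-p_{i+1}$. Then

$$\varepsilon_i=O(t^{-\delta}),\qquad\dot\varepsilon_i=O(t^{-1-\delta}),\qquad\omega_1\varepsilon_1\cdots\varepsilon_N=1/t.$$

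Choose $n\ge N$ with $n\delta\ge p_1$. Let $W_n$ be the series of Proposition 1, truncated at total degree $n$ and evaluated at $\varepsilon(t)$. Put $\mathcal I=\sum_kI_k$, and work on the compact set $\{\mathcal I\le\rho/2\}$.

Since $\mathcal L$ is polynomial in $\varepsilon$, truncation contributes an error $O(\omega_1t^{-(n+1)\delta}\|z\|^2)$ to the time derivative. Thus (9) gives

$$W_n=\big(1+O(t^{-\delta})\big)\mathcal I,\qquad\frac{dW_n}{dt}=-\frac3t\sum_kp_kI_k+O(t^{-1-\delta}\mathcal I).$$

For large $t$, it follows that $\mathcal I/2\le W_n\le2\mathcal I$ and

$$\frac{dW_n}{dt}\le\Big(-\frac{3p_N}t+Ct^{-1-\delta}\Big)W_n.$$

Choose $t_*$ so large that these bounds hold for $t\ge t_*$ and $\int_{t_*}^\infty Ct^{-1-\delta}dt\le\log2$. While the solution remains in the compact set,

$$\mathcal I(t)\le8(t_1/t)^{3p_N}\mathcal I(t_1).$$

If $\mathcal I(t_1)<\rho/16$, it never leaves. The comparison $\mathcal I\asymp\|z\|^2$ depends only on $F$, which proves the estimate. Earlier initial times are covered by continuous dependence on the data. □

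**Theorem 3 (Quadratic games).** *Let $F(x)=\mathcal Gx$, where the leading principal minors of $\mathcal G$ are nonzero. Use power clocks with any $p_1>\dots>p_N>0$.*

*(a) If all these minors are positive, every solution satisfies $\|z(t)\|=O(\tau_N^{-3/2})$.*

*(b) Otherwise, for a nonempty open set of initial states, $x$ is unbounded and $\|z(t)\|\ge e^{c\tau_N}$ for all large $t$.*

*Proof.* Part (a) follows from Theorem 2 and linearity.

For (b), fix $k$. Consider the following equations in $\sigma$ and $\xi$, with $\xi_k=1$:

$$(\mathcal G\xi)_j=\sigma(\omega_k/\omega_j)^2\xi_j\quad(j\le k),\qquad\sigma\xi_j=(\omega_j/\omega_k)^2(\mathcal G\xi)_j\quad(j>k).$$

The ratios are monomials in $\varepsilon$. At $\varepsilon=0$, there is a solution with $\sigma=\pi_k$ and $\xi_{>k}=0$. It is nondegenerate because $\pi_k\Delta_{k-1}\ne0$, so it extends to an analytic solution $\sigma_k(\varepsilon),\xi^k(\varepsilon)$.

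Put $\zeta_j^k=(\omega_k/\omega_j)\xi_j^k$. For $j>k$, this equals $\sigma_k^{-1}(\omega_j/\omega_k)(\mathcal G\xi^k)_j$, so $\zeta^k$ is also analytic. At $\varepsilon=0$, the vectors $\xi^k$ form a unit triangular matrix and the vectors $\zeta^k$ form the identity.

For large $t$, write $x=\sum_k\alpha_k\xi^k$ and $v=\sum_k\beta_k\zeta^k$. Then (2) becomes

$$\dot\alpha_k=\omega_k\beta_k+O(\|z\|/t),\qquad\dot\beta_k=-\omega_k\sigma_k\alpha_k+O(\|z\|/t).$$

Some pivot is negative. Define

$$Z=\sum_{\pi_k<0}\alpha_k\beta_k-\sum_{\pi_k>0}(\sigma_k\alpha_k^2+\beta_k^2).$$

Where $Z>0$, we have $\|z\|^2\le C\sum_{\pi_k<0}(\alpha_k^2+\beta_k^2)$. Since $t\omega_N\to\infty$, on this set and for large $t$,

$$\dot Z\ge(c\omega_N-C/t)\|z\|^2\ge c\omega_NZ.$$

Every solution with $Z>0$ at a sufficiently late time therefore grows as claimed. If $x$ were bounded, (2) would give $\|v\|=O(\tau_1)$, a contradiction. □

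**Corollary 3.1.** *Suppose that no principal minor of $\mathcal G$ vanishes. All solutions converge for every assignment of distinct positive exponents if and only if all principal minors are positive. In particular, they converge in every strongly monotone quadratic game.*

*Proof.* Every principal minor is a leading minor for some ordering of the players. Apply Theorem 3 and the observation after Assumption 1. □

### 4.1 Remarks on Singular Perturbation Analysis

With logarithmic clocks, the slower clocks barely advance while a faster one doubles. Case (a) of Theorem 1 is therefore close in spirit to classical time-scale separation.

Power clocks behave differently. In (2), the damping coefficient of player $i$ is $3p_i/t$, so all players relax over times of order $t$. During such a time, even the slowest player completes a number of oscillations of order $t^{p_N}$. Only the frequencies are separated, and there is no limit in which a fast player settles while the others stand still. Convergence instead comes from the cancellations in (6) and in Step 3 of Proposition 1.

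## 5 Examples

**An unstable game stabilized.** The matrix $\mathcal G=\left[\begin{smallmatrix}6&1.5\\-1.5&6\end{smallmatrix}\right]$ gives exponential divergence on a common clock [14]. Its leading minors are $6$ and $38.25$. With clocks $t$ and $t^{0.9}$, Theorem 3 gives $\|x(t)\|=O(t^{-1.35})$ from every initial state.

**A non-monotone game.** Let $\mathcal G$ be the identity plus three times a $3\times3$ cyclic permutation matrix. Two eigenvalues have real part $-1/2$, so even gradient play $\dot x=-\mathcal Gx$ is unstable. The principal minors are $1$ and $28$. NAGD therefore converges for every choice of three distinct exponents.

**A nonlinear game.** For $\kappa>0$, let

$$J_1=\tfrac12x_1^2+\kappa x_1\log(1+e^{x_2}),\qquad J_2=\tfrac12x_2^2-\kappa x_2\log(1+e^{x_1}).$$

The Jacobian has non-real eigenvalues everywhere. Its pivots are at least $1$, and $F$ is smooth, Lipschitz and tame. With clocks $t^{24}$ and $t$, every trajectory converges for every $\kappa$. Any two distinct exponents give local convergence.

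## 6 Discussion and Conclusion

In the strongly monotone games covered here, the instability of NAGD can be removed by the choice of clocks alone. No restart, correction term or knowledge of the game's constants is needed.

**The cost of separation.** Theorem 1 gives each player the sharp rate on its own clock. Measured on the fastest clock, the joint rate is slow and worsens with $N$. The constant $24$ is not optimized. Theorems 2 and 3 allow a rate exponent arbitrarily close to $3/2$, but the transient can be long when the exponents are close. We do not claim a speed-up over gradient play, which converges exponentially in strongly monotone games.

**Vector actions.** The convergence statements concern only the field $F$. They apply to vector actions if each coordinate receives its own clock.

**Extensions.** We have not determined whether close exponents give global convergence in nonlinear games. Proposition 1 needs the averaged forces to remain increasing, which we establish only near the equilibrium. Discrete-time versions are also not treated here.
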